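\documentclass[conference,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{A Short Proof of the Fundamental Limits of Approximate Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu and Shroff~\cite{wls} studied gradient codes on $n$ workers, $s$ of which straggle at random. They showed that exact recovery with high probability needs a computation load of order $\log(n)/\log(n/s)$, and that recovery within error $\epsilon$ needs a load of order $\log(1/\epsilon)/\log(n/s)$. We derive both bounds from a single inequality, which holds for every coding matrix and is proved by a coupling and a convexity argument. Markov's inequality then shows that the fractional repetition code attains both bounds with leading constant one, up to rounding. The proof is self-contained. It covers every vanishing error and every straggler fraction for which the number of responding workers tends to infinity.
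\end{abstract}

\section{Introduction}

In distributed gradient descent, the training data is divided among many workers, and an iteration lasts as long as its slowest worker. \emph{Gradient coding}~\cite{tandon} reduces this delay by replication. Each of $n$ workers stores several of the $n$ data partitions and sends one linear combination of their gradients, so that the master node can proceed without the $s$ slowest workers, called stragglers. The cost is the \emph{computation load} $d$, the largest number of partitions stored by a worker. Exact recovery for every set of $s$ stragglers requires $d\geq s+1$.

A much smaller load suffices if the stragglers are random and decoding may fail with vanishing probability. Wang, Liu and Shroff~\cite{wls} determined the order of the optimal load in this setting, for both exact and approximate recovery. Their answer is easy to guess. With $\delta=s/n$, a partition stored on $d$ workers is lost with probability about $\delta^d$, so error $\epsilon$ should require $\delta^d\lesssim\epsilon$.

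This guess concerns an expectation, and an expectation can be dominated by the rare outcomes on which a code is allowed to fail. A proof must show that many partitions are lost with non-vanishing probability, although the losses are dependent and different partitions may have very different numbers of copies. Most of the work in~\cite{wls} goes into this step. It leads to the following question:

\emph{Can the high-probability bound be obtained directly for an arbitrary coding matrix, without first finding a regular or nearly independent structure in it?}

\subsection{Main Contribution}

We show that it can. The idea is to force one partition to be lost by replacing the responding workers that store it. Each replacement loses at most $d$ partitions. Hence, if a code usually loses few partitions, it still tends to lose few when conditioned on a given loss. Its expected loss therefore cannot be hidden in rare outcomes.

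Lemma~\ref{lm:key} makes this precise and gives the exact and the approximate lower bound together. A single deterministic code matches both. Table~\ref{tab} compares the ingredients with those of the original proof. As a by-product, the hypothesis $\epsilon=O(1/\log^2 n)$ of~\cite{wls} is weakened to $\epsilon\to0$, and $\delta$ may tend to one.

\begin{table}[t]
\centering
\caption{Comparison of the Two Proofs}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Step & Wang, Liu and Shroff~\cite{wls} & This paper\\
\hline
Unequal replication & reduction to regular matrices & Jensen's inequality\\
Dependent losses & $n/d^2$ columns with disjoint supports & one random ordering\\
Lower bound, $\epsilon=0$ & inclusion-exclusion, Stirling estimates & Lemma~\ref{lm:key}\\
Lower bound, $\epsilon>0$ & variance, Stirling estimates & the same lemma\\
Code, $\epsilon=0$ & repetition, approximate inclusion-exclusion & repetition, Markov's inequality\\
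Code, $\epsilon>0$ & raptor code, analysis of peeling & the same code and proof\\
\hline
\end{tabular}
\end{table}

\subsection{Related Literature}

Tandon et al.~\cite{tandon} introduced gradient coding and the fractional repetition code (FRC). Raviv et al.~\cite{raviv} began the study of approximate recovery. Charles et al.~\cite{charles} analyzed the FRC under random stragglers by counting lost blocks, and H.~Wang et al.~\cite{erasurehead} proved convergence rates for it. Our upper bound is their count, with attention to constants and divisibility. Glasgow and Wootters~\cite{gw} gave a lower bound of order $\delta^d$ on the \emph{expected} normalized error under independent stragglers, and noted that the FRC is optimal in that sense. Averaging over column weights by convexity is the standard step in such first-moment bounds. For later work, see the survey~\cite{survey}. The only earlier proof of the high-probability lower bound that we know is the one in~\cite{wls}, from which we keep the observation that the error is at least the number of lost partitions.

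A second line of work supplies our tools. The identity~\eqref{eq:harmonic} below is the harmonic mean formula of Aldous~\cite{aldous}. Forcing a loss is a size-bias coupling. Ghosh and Goldstein~\cite{gg} used such couplings to prove concentration, and Bartroff et al.~\cite{bgi} constructed them for occupancy models. The closest relative of Lemma~\ref{lm:key} is an elementary lower-tail bound of Arratia and Baxendale~\cite[Lemma 2.1]{ab}, which assumes a uniform bound on the increment of the coupling. Here the increment depends on the number of copies of a partition, which can be as large as $n$. We keep that dependence inside a convex function and average it out. None of these results is assumed in our proofs.

\section{Preliminaries}

\subsection{Problem Formulation}

We use the model of~\cite{wls}. A code is a matrix $A\in\mathbb{R}^{n\times n}$. Worker $i$ stores the partitions $j$ with $A_{ij}\neq0$ and sends $\sum_jA_{ij}g_j$, where $g_j$ is the gradient on partition $j$. There are $s=\delta n$ stragglers, with $1\leq s<n$. The set $S$ of responding workers is a uniformly random subset of $[n]$ of size $r=n-s$, and $A_S$ consists of the rows of $A$ indexed by $S$.

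\begin{definition}
\emph{(Recovery error and computation load)} Let
\[
\err(A_S)=\min_{u\in\mathbb{R}^{r}}\|A_S^Tu-1_n\|^2,
\qquad
\kappa(A)=\max_{i\in[n]}|\{j:A_{ij}\neq0\}|.
\]
\end{definition}

\begin{definition}
\emph{($\epsilon$-approximate gradient code)} The class $\cG_\epsilon$ consists of the sequences of codes $A=A^{(n)}$ such that $\PP[\err(A_S)>\epsilon n]\to0$ as $n\to\infty$.
\end{definition}

Both $\delta$ and $\epsilon\in[0,1)$ may depend on $n$. All asymptotic statements assume that $r\to\infty$ and $\epsilon\to0$, with $\epsilon=0$ allowed. They apply equally along subsequences. Logarithms are natural.

\subsection{Main Results}

Define
\[
\theta=\max\{\epsilon,1/r\},\qquad D_\epsilon=\frac{\log(1/\theta)}{\log(1/\delta)},
\]
so that $\delta^{D_\epsilon}=\theta\to0$. The first result concerns exact recovery.

\begin{theorem}\label{thm:exact}
Every $A\in\cG_0$ satisfies
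\[
\kappa(A)\geq\max\left\{1,\ (1-o(1))\frac{\log(n-s)}{\log(1/\delta)}\right\}.
\]
There is an FRC in $\cG_0$ of load at most $\lceil(1+o(1))D_0\rceil$. Moreover, for every $A\in\cG_0$ there is an FRC in $\cG_0$ of load at most $(1+o(1))\kappa(A)$.
\end{theorem}

The second result is the tradeoff among load, error and stragglers.

\begin{theorem}\label{thm:approx}
Every $A\in\cG_\epsilon$ satisfies
\[
\kappa(A)\geq\max\left\{1,\ (1-o(1))\frac{\min\{\log(1/\epsilon),\log(n-s)\}}{\log(1/\delta)}\right\}.
\]
There is an FRC in $\cG_\epsilon$ of load at most $\lceil(1+o(1))D_\epsilon\rceil$.
\end{theorem}

These correspond to Theorems 1 and 2 of~\cite{wls}. We comment on three differences in the statements.

\emph{Range of parameters.} If $r=n^{1-o(1)}$, as happens whenever $\delta$ is bounded away from one, then
\[
D_0\sim\frac{\log n}{\log(1/\delta)},\qquad
D_\epsilon\sim\frac{\log(1/\epsilon)}{\log(1/\delta)}\quad\text{for }\epsilon\geq1/n.
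\]
These are the expressions in~\cite{wls}. Because our bounds match, they imply the orders stated there whenever those orders are valid. Some restriction is needed: $\epsilon=e^{-n}$ cannot cost more than $\epsilon=0$, and for bounded $r$ the stated orders exceed the largest possible load $n$.

\emph{Rounding.} The loads in~\cite{wls} are compared as real numbers. With that convention, our upper and lower bounds have ratio tending to one in every regime. With integer loads the same holds for $\epsilon=0$, and it holds for $\epsilon>0$ unless $D_\epsilon$ has a positive integer $k$ as a limit point. In particular, it holds for every fixed $\delta$. The exception forces $\delta\to0$ along a subsequence, on which we determine the optimum only as $k$ or $k+1$. The arguments of~\cite{wls} do not decide this either.

\emph{Choice of code.} Theorem 2 of~\cite{wls} names the batch raptor code as the optimal code, but the analysis there bounds only its \emph{average} load. For the load $\kappa$, a different code is necessary. In the raptor construction, each worker independently stores more than $1/\epsilon$ partitions with probability at least $(1-o(1))\epsilon$. For fixed $\delta$ and $\epsilon=1/\log^3n$, its load thus exceeds $\log^3n$ with high probability, while the optimum is $\Theta(\log\log n)$. The FRC meets the bound for the maximum load, and hence also for the average load.

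\textbf{Notation}: Let $p_k$ be the probability that $k$ specified workers all straggle. For $0\leq k\leq n$,
\begin{equation}\label{eq:pk}
p_k=\binom{n-k}{r}\bigg/\binom nr=\prod_{i=0}^{k-1}\frac{s-i}{n-i}\leq\delta^k.
\end{equation}
Since $\log(1/\delta)\geq1-\delta=r/n$, we also have
\begin{equation}\label{eq:D}
D_\epsilon\leq D_0\leq\frac{n\log r}{r}=o(n).
\end{equation}

\section{$\epsilon$-Approximate Gradient Code}

This section treats $\epsilon=0$ and $\epsilon>0$ together. We first bound the load of an arbitrary code and then give a code that meets the bound. The proofs are in the Appendix.

\subsection{Minimum Computation Load}

Call a partition \emph{lost} if no responding worker stores it. The argument has three steps: (i) write the probability of a loss as a sum over partitions, by sharing unit weight equally among the lost ones; (ii) bound the share of each partition by forcing it to be lost; and (iii) add the shares using convexity. The outcome is the following inequality, valid for every $n$ and $s$.

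\begin{lemma}\label{lm:key}
If $\kappa(A)=d\geq1$, then for every $c\geq0$,
\[
\PP[\err(A_S)\leq c]^2\cdot np_d\ \leq\ \big(c+(1-\delta)d^2\big)\cdot\PP[\err(A_S)>0].
\]
\end{lemma}

For example, the identity matrix has $d=1$ and error exactly $s$. With $c=s$ the lemma reads $s\leq s+1-\delta$, which is almost an equality. For a code in $\cG_\epsilon$, the lemma gives $p_d\leq(1+o(1))(\epsilon+d^2/n)$. The corresponding estimate in~\cite{wls} is of order $d^2(\epsilon+1/n)$. It remains to replace $p_d$ by $\delta^d$.

\begin{theorem}\label{thm:lower}
If $A\in\cG_\epsilon$ has load $d$, then $d\geq1$ for large $n$, and
\[
\delta^d\leq(1+o(1))\left(\epsilon+\frac{\log^2r}{r}\right).
\]
Consequently $d\geq(1-o(1))D_\epsilon$.
\end{theorem}

\subsection{$d$-Fractional Repetition Code}

We use the code of~\cite{tandon}, in a form that does not require $d$ to divide $n$.

\begin{definition}
\emph{($d$-fractional repetition code)} For an integer $1\leq d\leq n$, split $[n]$ into $m=\lceil n/d\rceil$ blocks whose sizes differ by at most one. Let $F^{(d)}_{ij}=1$ if $i$ and $j$ lie in the same block, and $F^{(d)}_{ij}=0$ otherwise.
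\end{definition}

Every block has size between $1$ and $d$, so $\kappa(F^{(d)})\leq d$. At most $md-n<d$ blocks have size less than $d$. Call a block lost if it is disjoint from $S$. The master node adds one message from every other block, so the error equals the total size of the lost blocks.

\begin{theorem}\label{thm:upper}
For every fixed $\gamma>0$, the code $F^{(d)}$ with $d=\lceil(1+\gamma)D_\epsilon\rceil$ belongs to $\cG_\epsilon$.
\end{theorem}

Since this holds for every fixed $\gamma$, it also holds when $\gamma$ tends to zero sufficiently slowly. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore prove Theorem~\ref{thm:approx} and the first two assertions of Theorem~\ref{thm:exact}.

\section{$0$-Approximate Gradient Code}

For exact recovery, the factor $\PP[\err(A_S)>0]$ in Lemma~\ref{lm:key} tends to zero. This removes the loss due to rounding.

\begin{theorem}\label{thm:bounded}
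If $A\in\cG_0$ has bounded load $d$, then $F^{(d)}\in\cG_0$.
\end{theorem}

Now take any $A\in\cG_0$ and fix $K\geq1$. For those $n$ with $\kappa(A)\leq K$, use $F^{(\kappa(A))}$. For the other $n$, use the FRC of the previous section, whose load is at most $(1+o(1))\kappa(A)+1$ by Theorem~\ref{thm:lower}. The resulting sequence is in $\cG_0$ and has load at most $(1+1/K+o(1))\kappa(A)$. Letting $K$ grow sufficiently slowly completes the proof of Theorem~\ref{thm:exact}.

\section{Conclusion}

The limits found by Wang, Liu and Shroff follow from two consequences of having load $d$: replacing one worker loses at most $d$ partitions, and the average partition has at most $d$ copies. Lemma~\ref{lm:key} combines these facts without any further information about the coding matrix. The fractional repetition code matches the resulting bound for exact and approximate recovery alike.

\appendix

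\subsection{Proof of Lemma~\ref{lm:key}}

\begin{proof}
Assume $c>0$; the case $c=0$ follows by letting $c\downarrow0$. Let $G$ be the event $\err(A_S)\leq c$. Let $N_j$ be the set of workers that store partition $j$, and put $d_j=|N_j|$, so that $\sum_jd_j\leq nd$. Write $Z(S)=|\{j:N_j\cap S=\emptyset\}|$ for the number of lost partitions. A lost partition is a zero column of $A_S$, so $Z(S)\leq\err(A_S)$.

List the workers in uniformly random order and take $S$ to be the first $r$ of them. For each $j$ with $d_j\leq s$, let $S_j$ be the first $r$ workers \emph{outside} $N_j$. Then $S_j$ has the distribution of $S$ conditioned on $j$ being lost, and in particular $Z(S_j)\geq1$. A partition with $d_j>s$ is never lost, and has $p_{d_j}=0$. Giving weight $1/Z(S)$ to each lost partition and taking expectations, we obtain
\begin{equation}\label{eq:harmonic}
\PP[Z(S)>0]=\sum_{j:\,d_j\leq s}p_{d_j}\,\EE\left[\frac1{Z(S_j)}\right].
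\end{equation}

The set $S_j$ contains $S\setminus N_j$, and each worker of $S\cap N_j$ stores at most $d$ partitions. Hence
\[
Z(S_j)\leq Z(S)+d\,|S\cap N_j|.
\]
We have $Z(S)\leq c$ on $G$, and $\EE|S\cap N_j|=(1-\delta)d_j$. By the Cauchy--Schwarz inequality,
\[
\PP[G]^2\leq\EE\left[\frac1{Z(S_j)}\right]\EE\big[Z(S_j)\mathbf{1}_G\big]
\leq\EE\left[\frac1{Z(S_j)}\right]\big(c+(1-\delta)d\,d_j\big).
\]
Put $w_k=1/(c+(1-\delta)dk)$. Substituting into~\eqref{eq:harmonic} gives
\begin{equation}\label{eq:sum}
\PP[\err(A_S)>0]\geq\PP[G]^2\sum_{j=1}^np_{d_j}w_{d_j}.
\end{equation}

The sequences $w_k$ and $p_k$ are nonnegative, nonincreasing and convex on $0\leq k\leq n$. For $p_k$ this follows from $p_k-p_{k+1}=\binom{n-k-1}{r-1}/\binom nr$. Their product has the same three properties, because every factor on the right of
\[
p_kw_k-p_{k+1}w_{k+1}=(p_k-p_{k+1})w_k+p_{k+1}(w_k-w_{k+1})
\]
is nonnegative and nonincreasing. The $d_j$ have average at most $d$, so by Jensen's inequality the sum in~\eqref{eq:sum} is at least $np_dw_d$.
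\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The zero matrix has error $n$, so $d\geq1$ for large $n$. The bound on $\delta^d$ is immediate if $\delta^d<1/r$. Suppose then that $\delta^d\geq1/r$, that is, $d\leq D_0$. By~\eqref{eq:D}, we have $d\leq n/2$ and
\begin{equation}\label{eq:small}
\frac{(1-\delta)d^2}{n}=\frac{rd^2}{n^2}\leq\frac{\log^2r}{r}.
\end{equation}
Rewrite~\eqref{eq:pk} as
\[
p_d=\delta^d\prod_{i=0}^{d-1}(1-x_i),\qquad x_i=\frac{ir}{\delta n(n-i)}\geq0.
\]
If $d=1$, the product equals one. If $d\geq2$, then $\delta\geq r^{-1/2}$, so $\sum_ix_i\leq rd^2/(\delta n^2)\leq r^{-1/2}\log^2r\to0$. In both cases $p_d=(1-o(1))\delta^d$. Lemma~\ref{lm:key} with $c=\epsilon n$, together with~\eqref{eq:small}, now gives the stated bound on $\delta^d$.

Finally, $x\log^2(1/x)$ is increasing near zero and $1/r\leq\theta\to0$. Thus $\epsilon+(\log^2r)/r\leq\theta+\theta\log^2(1/\theta)=\theta^{1-o(1)}$, and taking logarithms gives $d\geq(1-o(1))D_\epsilon$.
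\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $k=k(n)$ be a positive integer with $\delta^k=o(\theta)$. Bernoulli's inequality $\delta^k\geq1-kr/n$ shows that $k/n\geq1/(2r)$ for large $n$. Let $Y$ be the total size of the lost blocks that have size at least $k$. Then $\EE Y\leq n\delta^k$ by~\eqref{eq:pk}, and $Y$ is either zero or at least $k$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP[Y>\epsilon n]\leq\frac{n\delta^k}{\max\{\epsilon n,k\}}\leq\frac{2\delta^k}{\theta}\to0.
\end{equation}
By passing to subsequences, it suffices to consider two cases.

\textbf{Case 1:} $d\to\infty$. Since $d=o(n)$ by~\eqref{eq:D}, the smallest block has size $k=\lfloor n/m\rfloor=(1-o(1))d$. For large $n$ we then have $\delta^k\leq\theta^{1+\gamma/2}$. With this $k$, the error equals $Y$ and~\eqref{eq:markov} applies.

\textbf{Case 2:} $d$ is constant. Since $\delta^d\leq\theta^{1+\gamma}$, we have $\delta\to0$, and~\eqref{eq:markov} applies with $k=d$. The error equals $Y$ unless one of the fewer than $d$ smaller blocks is lost, which has probability at most $d\delta\to0$.
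\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
Lemma~\ref{lm:key} with $c=0$ gives $np_d\to0$. For bounded $d$, \eqref{eq:pk} gives $p_d=\delta^d+o(1)$, so $\delta\to0$ as well. A union bound over the blocks of size $d$ and the smaller blocks shows that $F^{(d)}$ has nonzero error with probability at most $np_d+d\delta\to0$.
\end{proof}

\end{document}
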